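# On the Order of Convergence of Hessian-Initialized Limited Memory BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the order of convergence of the limited memory BFGS method whose initial matrix is defined by an accurate solve with the current Hessian. The objective is a uniformly convex function of $n\ge2$ variables with a Lipschitz Hessian, and $t\ge1$ correction pairs are stored. Let $\tau_j$ be the positive root of $\tau^{j+1}=\tau^j+1$. With a Wolfe line search that tries the unit step first, the worst-case R-order is exactly $\tau_t$, which tends to one as the memory grows. This order occurs on an open set of starting points for a regularized logistic regression in two variables. With exact line searches, the worst-case R-order is exactly $\tau_{\min\{t,n-1\}}$. The proof also gives the sharp R-order $\tau_{n-1}$ for ordinary BFGS with exact line searches, without any linear independence assumption on the steps.

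## 1 Introduction

Newton's method obtains curvature from the Hessian at the current point, whereas the limited memory BFGS method (L-BFGS) obtains it from past gradients. Algorithm SLM of Byrd, Chin, Neveitt and Nocedal [3] uses both sources. It replaces the initial matrix of L-BFGS by a conjugate gradient (CG) solve with a sampled Hessian, and applies $t$ BFGS updates on top of that solve.

Suppose that the sample is enlarged and the CG iteration is prolonged until the initial matrix is the inverse Hessian. The deterministic tests in [3, §3.1] approach this limit. On a quadratic function the updates then do nothing, and Newton's method is recovered. On other functions they overwrite correct curvature with stale curvature. We ask what order of convergence remains.

Let $\tau_j>1$ be the root of

$$\tau^{j+1}=\tau^j+1 .$$

Thus $\tau_1\approx1.618$, $\tau_5\approx1.285$, $\tau_{20}\approx1.114$, and $\tau_j-1\sim(\log j)/j$. For uniformly convex functions with a Lipschitz Hessian, accurate solves, $n\ge2$ and $t\ge1$, the answer is as follows.

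| Line search | Worst-case R-order |
|---|---|
| Wolfe, unit step tried first | $\tau_t$ |
| Exact | $\tau_{\min\{t,\,n-1\}}$ |

One might expect that newer pairs erase an old pair once their steps span the space. With unit steps they do not. Every additional pair lowers the order, even for a smooth separable function of two variables. With exact line searches the loss stops at $t=n-1$. We prove this by showing that a certain volume obeys a secant-type recurrence and dominates the error.

The analysis in [3] establishes global convergence. Linear rates are known for L-BFGS with uniformly positive definite and bounded initial matrices [6], including initial matrices built from part of the Hessian [7]. We know of no earlier determination of the order for a Hessian initial matrix. The numbers $\tau_j$ are familiar from multipoint secant methods [8].

The closest results concern full-memory variable metric methods with exact line searches. Burmeister [2] proved $n$-step quadratic convergence, which gives R-order $2^{1/n}$. Schuller [13] and Ritter [12] obtained higher orders under a linear independence assumption on the steps. Powell [10] proved the order $\tau_2$ for $n=3$ without that assumption, and suggested that $\tau_{n-1}$ is valid for all $n$. Corollary 3.3 confirms this; we know of no earlier proof for $n\ge4$. Bounds for individual steps are more delicate. The least Q-order is one [5, 15], and Xu and Hu [14] give a counterexample to a three-step bound.

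Section 2 describes the method and treats unit steps. Section 3 treats exact line searches, and Section 4 contains final remarks.

**Notation.** The objective is $J$, its minimizer is $w_*$, and $\|\cdot\|$ is the Euclidean norm. We write $g_k=\nabla J(w_k)$ and $e_k=\|w_k-w_*\|$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, are independent of the iteration index and may change from line to line.

## 2 The Hessian-Initialized L-BFGS Method

Define

$$s_i=w_{i+1}-w_i,\qquad y_i=g_{i+1}-g_i,\qquad \rho_i=1/y_i^Ts_i,\qquad V_i=I-\rho_iy_is_i^T .$$

The BFGS update with pair $i$ is the map

$$U_i(H)=V_i^THV_i+\rho_is_is_i^T . \tag{2.1}$$

With exact gradients, the method of [3] can be written as follows.

**Algorithm SLM.** Choose $w_0$ and a memory size $t\ge1$, and set $H_0=I$. For $k=0,1,\dots$:

1. If $k\ge1$, let $i=\max\{0,k-t\}$ and $q_k=V_i\cdots V_{k-1}g_k$. Compute $r_k$ by applying CG to a system with a sampled Hessian at $w_k$ and right-hand side $q_k$. Set
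$$H_k=U_{k-1}\circ\cdots\circ U_i(H_k^0),$$
where $H_k^0$ is any matrix with $H_k^0q_k=r_k$.
2. Set $p_k=-H_kg_k$, choose a steplength $\alpha_k$, and set $w_{k+1}=w_k+\alpha_kp_k$.

The vector $H_kg_k$ is the output of the two-loop recursion, and does not depend on the choice of $H_k^0$. We call the solves *accurate* if, for all large $k$,

$$\|\nabla^2J(w_k)r_k-q_k\|\le C\|g_{k-t}\|\,\|q_k\| . \tag{2.2}$$

This holds when the sampling error in the Hessian and the relative CG residual are both $O(\|g_{k-t}\|)$. We call the solves *exact* if $r_k=\nabla^2J(w_k)^{-1}q_k$ for all $k\ge1$.

We consider two line searches.

- **(W)** The steplength satisfies the Wolfe conditions with constants $0<c_1<1/2$ and $c_1<c_2<1$, and equals one whenever that value is acceptable.
- **(E)** The steplength minimizes $J$ along $p_k$.

**Assumption A.** $J$ is twice continuously differentiable and uniformly convex, and $\nabla^2J$ is Lipschitz continuous near $w_*$.

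Global convergence is the subject of [3, Theorem 3.1]. Here we study runs with $w_k\to w_*$ that do not terminate. The *R-order* of a positive sequence $a_k\to0$ is

$$\liminf_{k\to\infty}\,\bigl(\log(1/a_k)\bigr)^{1/k},$$

and the R-order of a run is that of $\{e_k\}$. For such a sequence, and inequalities holding for all large $k$, we have the classical implications [8]

$$\begin{aligned}a_{k+1}\le Ca_ka_{k-j}&\ \Longrightarrow\ \text{R-order}\ge\tau_j,\\ a_{k+1}\ge ca_ka_{k-j}&\ \Longrightarrow\ \text{R-order}\le\tau_j .\end{aligned} \tag{2.3}$$

They follow by comparing $-\log(Ca_k)$, or $-\log(ca_k)$, inductively with a multiple of $\tau_j^k$.

### 2.1 Convergence Properties

The update (2.1), the line searches and the R-order are invariant under affine changes of variables. So is (2.2), up to its constant. For the asymptotic analysis we may therefore assume

$$w_*=0,\qquad \nabla^2J(0)=I .$$

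Then $g_k=w_k+O(e_k^2)$. Since $J(w_k)$ decreases, $e_l\le2e_i$ whenever $l\ge i$ and $i$ is large. Hence

$$y_i=s_i+O(e_i\|s_i\|). \tag{2.4}$$

Let $P_i=I-s_is_i^T/\|s_i\|^2$. By (2.4), $V_i=P_i+O(e_i)$ and $\rho_is_is_i^T=I-P_i+O(e_i)$. This gives the usual bounded deterioration relation (cf. [1]),

$$U_i(H)-I=P_i(H-I)P_i+O\bigl(e_i(1+\|H\|)\bigr). \tag{2.5}$$

Under (2.2) we can choose $H_k^0=I+(r_k-q_k)q_k^T/\|q_k\|^2$, or $H_k^0=I$ if $q_k=0$. Then $H_k^0=I+O(e_{k-t})$. We apply (2.5) $t$ times and absorb the error in $H_k^0$ into the oldest term, to obtain

$$H_k-I=\sum_{i=k-t}^{k-1}P_{k-1}\cdots P_{i+1}D_{k,i},\qquad \|D_{k,i}\|\le Ce_i . \tag{2.6}$$

The projections on the right have been included in $D_{k,i}$, and an empty product is the identity.

**Theorem 2.1** *Let Assumption A hold, and consider a convergent, nonterminating run of Algorithm SLM with accurate solves and line search (W) or (E). Then*

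$$e_{k+1}\le Ce_ke_{k-t} \tag{2.7}$$

*for all large $k$, so the R-order is at least $\tau_t$. Under (W), $\alpha_k=1$ for all large $k$.*

**Proof.** By (2.6), $H_k=I+O(e_{k-t})$, and so $w_k+p_k=O(e_ke_{k-t})$. Consequently

$$J(w_k+p_k)-J(w_k)=-\tfrac12e_k^2+o(e_k^2),\qquad g_k^Tp_k=-e_k^2+o(e_k^2),$$

and $\nabla J(w_k+p_k)^Tp_k=o(e_k^2)$. The unit step therefore satisfies both Wolfe conditions for large $k$, which proves (2.7) under (W). Under (E) we have $J(w_{k+1})\le J(w_k+p_k)$, so $e_{k+1}\le2\|w_k+p_k\|$ for large $k$. The order follows from (2.3). $\square$

### 2.2 Behavior on a Separable Problem

Theorem 2.1 ignores the projections in (2.6). We now show that, with unit steps, they do not improve the order. Consider

$$J(w)=\psi(w^{(1)})+\psi(w^{(2)}),\qquad \psi'(0)=0,\quad\psi''(0)=1,\quad\psi'''(0)\ne0, \tag{2.8}$$

where $\psi\in C^4$ is uniformly convex.

An example is $\log(1+e^{-x})+\delta x^2$ with $\delta>0$, after translation and multiplication by a constant. Its minimizer is positive, so its third derivative does not vanish there. In this case (2.8) is a regularized logistic regression with two orthogonal training points.

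**Theorem 2.2** *Apply Algorithm SLM with exact solves and line search (W) to (2.8). For every $t\ge1$ there is a nonempty open set of starting points for which*

$$ce_ke_{k-t}\le e_{k+1}\le Ce_ke_{k-t}\qquad(k\ge t), \tag{2.9}$$

*so the R-order equals $\tau_t$. If $t\ge2$, then on every line through the origin, with finitely many exceptions, this set contains all sufficiently small $w_0\neq 0$.*

**Proof.** Replacing $\psi(x)$ by $\psi(\lambda x)/\lambda^2$ only rescales the iterates, so we may assume that

$$\nabla J(w)=w+N(w)+O(\|w\|^3),\qquad N(w)=\bigl((w^{(1)})^2,(w^{(2)})^2\bigr).$$

The constants below are independent of $e_0$, provided it is small, and are locally uniform in the direction of $w_0$. Put

$$u_k=w_k/e_k,\qquad \eta_k=e_{k+1}/e_k,\qquad Q_k=I-u_ku_k^T .$$

The inductions below show in particular that no $e_k$ vanishes.

For small $e_0$ the proof of Theorem 2.1 applies from the first iteration. Every unit step is accepted, and

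$$\eta_k\le Ce_{\max\{0,k-t\}}\le\tfrac12,\qquad w_1=-e_0^2\bigl(N(u_0)+O(e_0)\bigr). \tag{2.10}$$

We first find the leading term of $w_{k+1}$. If $(s_i,y_i)$ is a multiple of $(u,u+d)$, with $\|u\|=1$ and $d$ small, then expanding (2.1) gives

$$U_i(I)=I-\bigl(du^T+ud^T-(u^Td)uu^T\bigr)+O(\|d\|^2).$$

In our case $u=u_i+O(\eta_i)$ and $d=e_iN(u_i)+O(e_i(e_i+\eta_i))$. Define the homogeneous matrix polynomial

$$\Delta(u)=\|u\|^2\bigl(N(u)u^T+uN(u)^T\bigr)-\bigl(u^TN(u)\bigr)uu^T .$$

Then $U_i(I)=I-e_i\Delta(u_i)+O(e_i(e_i+\eta_i))$.

Now let $k\ge1$ and $i=\max\{0,k-t\}$. The initial matrix $\nabla^2J(w_k)^{-1}$ equals $I+O(e_{i+1})$. The error terms in (2.5) for the pairs after $i$ are also $O(e_{i+1})$. Since $P_l=Q_l+O(\eta_l)$, we obtain

$$w_{k+1}=e_ie_k\bigl(F_k+O(\xi_k)\bigr), \tag{2.11}$$

where

$$F_k=Q_{k-1}\cdots Q_{i+1}\,\Delta(u_i)\,Q_{i+1}\cdots Q_{k-1}u_k,\qquad \xi_k=e_i+\max_{i\le l<k}\eta_l .$$

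By (2.10), $\xi_k\le Ce_{\max\{0,k-2t\}}$, and so $\sum_k\xi_k\le Ce_0$. It remains to bound $\|F_k\|$ away from zero.

*The case $t=1$.* Here $F_k=\Delta(u_{k-1})u_k$. If the unit vectors $u$ and $v$ make angles at most $\beta$ with the first coordinate axis, direct expansion gives

$$\Delta(u)v=\pm(1,0)+O(\beta^2),\qquad N(u)=(1,0)+O(\beta^2).$$

Fix a small $\beta$, take $u_0$ within this angle, and then take $e_0$ small. By (2.10), (2.11) and induction, all $u_k$ stay within the angle and $\|F_k\|\ge1/2$.

*The case $t\ge2$.* Let $u^\perp$ denote $u$ rotated through a right angle, so that $Q_l=u_l^\perp(u_l^\perp)^T$. For $k\ge2$,

$$F_k=\Bigl[(u_{i+1}^\perp)^T\Delta(u_i)u_{i+1}^\perp\Bigr]\Bigl[\prod_{l=i+1}^{k-2}(u_l^Tu_{l+1})^2\Bigr]\bigl(u_k^Tu_{k-1}^\perp\bigr)\,u_{k-1}^\perp . \tag{2.12}$$

We compare the lines spanned by the $u_k$ with those spanned by

$$\bar u_0=u_0,\qquad \bar u_1=N(u_0),\qquad \bar u_2=\Delta(u_0)\bar u_1,\qquad \bar u_{k+1}=\bar u_{k-1}^\perp\quad(k\ge2).$$

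From index one onward, the latter lines have period four. All factors in (2.12) are nonzero on this pattern provided that

$$\bar u_1^T\bar u_2\ne0,\qquad \bar u_2^T\bar u_1^\perp\ne0,\qquad (\bar u_{i+1}^\perp)^T\Delta(\bar u_i)\bar u_{i+1}^\perp\ne0\quad(0\le i\le4). \tag{2.13}$$

These seven expressions are homogeneous polynomials in $u_0$. We check that none is identically zero. For $u_0$ parallel to $(2,-1)$, the lines with indices $0,\dots,4$ are spanned by

$$(2,-1),\quad(4,1),\quad(212,-1),\quad(1,-4),\quad(1,212).$$

The first two conditions clearly hold. For the others, write

$$v^T\Delta(u)v=(u^Tv)\Bigl[2\|u\|^2N(u)^Tv-\bigl(u^TN(u)\bigr)(u^Tv)\Bigr].$$

Take $u$ to be each of the five vectors above in turn, and $v=(1,-4)$, $(1,212)$, $(4,1)$, $(212,-1)$, $(1,-4)$, respectively. Then $u^Tv=6,\ 216,\ 847,\ 216,\ -847$. The bracket equals $-42$, $-6288$ and $20272$ for $i=0,1,3$, and is an odd integer for $i=2,4$. Thus (2.13) fails on only finitely many lines.

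Fix $u_0$ satisfying (2.13), and let $\beta_k$ be the angle between the lines spanned by $u_k$ and $\bar u_k$. By (2.10) and (2.11), $\beta_1$ and $\beta_2$ are $O(e_0)$. By continuity and periodicity there are $\beta,c>0$ such that $\|F_k\|\ge c$ whenever $\beta_l\le\beta$ for all $l\le k$. In that event, for $k\ge2$, equations (2.11) and (2.12) give

$$\beta_{k+1}\le\beta_{k-1}+C\xi_k .$$

Since $\sum\xi_k\le Ce_0$, induction yields $\beta_k\le Ce_0\le\beta$ for all $k$ when $e_0$ is small.

In both cases (2.11) now gives (2.9), and (2.3) gives the order. $\square$

For $n>2$, take $J(w)=\sum_l\psi(w^{(l)})$ and start in the plane of the first two coordinates. The iterates stay in that plane. Hence the worst-case R-order under (W) is $\tau_t$ for every $n\ge2$. Powell [11] studied a related two-variable weakness of unit steps, for full-memory methods on quadratics.

## 3 L-BFGS With Exact Line Searches

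An exact line search makes $g_{k+1}$ orthogonal to $s_k$. The new gradient is then subject to the same projection $P_k$ that the next update applies to the matrix error. We use this to bound the order in terms of the dimension alone.

### 3.1 Convergence Properties

For a positive semidefinite matrix $M$, let $v_j(M)$ be the square root of the product of its $j$ largest eigenvalues, with $v_0(M)=1$.

**Lemma 3.1** *Let $M$ be symmetric positive definite, let $\|u\|=1$, and let $P=I-uu^T$. For $0\le j\le n-1$,*

$$v_j(PMP)\le(u^TM^{-1}u)^{1/2}\,v_{j+1}(M).$$

**Proof.** Let the columns of $Z$ be $j$ orthonormal leading eigenvectors of $PMP$. They are orthogonal to $u$, and $\det(Z^TMZ)=v_j(PMP)^2$. Put $Y=[Z\ \ u]$. Eigenvalue interlacing and the Schur complement formula give

$$v_{j+1}(M)^2\ge\det(Y^TMY)=\det(Z^TMZ)\,\min_z\,(u+Zz)^TM(u+Zz).$$

Since $u^T(u+Zz)=1$, the Cauchy–Schwarz inequality shows that the minimum is at least $1/u^TM^{-1}u$. $\square$

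In the next theorem the matrices $D_{k,i}$ may change arbitrarily with $k$. This freedom accommodates both the discarding of old pairs and the change of initial matrix.

**Theorem 3.2** *Let $n\ge2$ and let Assumption A hold, with $w_*=0$ and $\nabla^2J(0)=I$. Suppose that exact line searches along descent directions $p_k=-H_kg_k$ generate a nonterminating sequence that converges Q-superlinearly to $0$. Suppose also that, for all large $k$, we have $\|p_k\|\ge c\|g_k\|$ and*

$$H_k-I=\sum_{i=0}^{k-1}P_{k-1}\cdots P_{i+1}D_{k,i},\qquad\|D_{k,i}\|\le Ce_i . \tag{3.1}$$

*Then the R-order is at least $\tau_{n-1}$.*

**Proof.** Define

$$M_0=0,\qquad M_{k+1}=P_kM_kP_k+e_k^2I ,$$

and for $k\ge1$ let $|x|_k=(x^TM_k^{-1}x)^{1/2}$. Unrolling the recursion gives

$$M_k=\sum_{i<k}A_{k,i}A_{k,i}^T,\qquad A_{k,i}=e_iP_{k-1}\cdots P_{i+1}.$$

We use the following fact. If $M=\sum A_iA_i^T$ is nonsingular and $x=\sum A_ix_i$, then $x^TM^{-1}x\le\sum\|x_i\|^2$. It follows by applying Cauchy–Schwarz to $x^TM^{-1}x=\sum(A_i^TM^{-1}x)^Tx_i$. Together with (3.1), it yields for all $x$ and all large $k$

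$$|x|_{k+1}\le\|x\|/e_k,\qquad |P_kx|_{k+1}\le|x|_k,\qquad |(H_k-I)x|_k\le C\sqrt k\,\|x\| . \tag{3.2}$$

From now on $k$ is large, so that $e_{k+1}\le e_k\le e_{k-1}$.

The line search gives $g_{k+1}=P_kg_{k+1}$. Also $P_ks_k=0$ and $P_kH_kg_k=0$. Therefore

$$g_{k+1}=P_k(g_k+y_k)=-P_k(H_k-I)g_k+P_k(y_k-s_k).$$

By (2.4) the last term is $O(e_k^2)$, so (3.2) gives $|g_{k+1}|_{k+1}\le C\sqrt k\,e_k$. Shifting the index and using (3.2) again,

$$|p_k|_k\le|g_k|_k+|(H_k-I)g_k|_k\le C\sqrt k\,e_{k-1}.$$

Since $\|p_k\|\ge ce_k$, the unit vector $\hat s_k=s_k/\|s_k\|$ satisfies

$$|\hat s_k|_k\le C\sqrt k\;e_{k-1}/e_k . \tag{3.3}$$

We next compare the eigenvalues of $M_k$ and $M_{k+1}$. The matrix $P_kM_kP_k$ has one zero eigenvalue. Its other eigenvalues are at least $e_{k-1}^2\ge e_k^2$, so adding $e_k^2I$ at most doubles them. Lemma 3.1 and (3.3) thus give

$$v_j(M_{k+1})\le C\sqrt k\,\frac{e_{k-1}}{e_k}\,v_{j+1}(M_k),\qquad0\le j\le n-1 .$$

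In terms of $\phi_{k,j}=e_{k-1}v_j(M_k)$, this reads

$$\phi_{k+1,j}\le C\sqrt k\,\phi_{k,j+1},\qquad0\le j\le n-1 . \tag{3.4}$$

The smallest eigenvalue of $M_k$ is exactly $e_{k-1}^2$. Hence, at the two ends of the range of $j$,

$$\phi_{k,0}=e_{k-1},\qquad\phi_{k,n}=e_{k-1}\phi_{k,n-1}.$$

Put $a_k=\phi_{k,n-1}$. Taking $j=n-1$ in (3.4) gives

$$a_{k+1}\le C\sqrt k\,e_{k-1}a_k . \tag{3.5}$$

Using (3.4) at successive iterations with $j=n-2,\dots,0$ gives

$$e_{k+n-2}=\phi_{k+n-1,0}\le Ck^{(n-1)/2}a_k . \tag{3.6}$$

We now bound $e_{k-1}$ in (3.5) by means of (3.6), and obtain

$$a_{k+1}\le C_1k^{n/2}a_ka_{k-n+1}$$

for some constant $C_1$. The sequence $\tilde a_k=2C_1k^{n/2}a_k$ therefore satisfies $\tilde a_{k+1}\le\tilde a_k\tilde a_{k-n+1}$ for large $k$.

By (3.5) and superlinear convergence, $a_{k+1}/a_k\to0$, so $\tilde a_k\to0$. By (2.3), the R-order of $\{\tilde a_k\}$ is at least $\tau_{n-1}$. Finally, (3.6) gives $e_{k+n-2}\le C\tilde a_k$. $\square$

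To treat full memory as well, we use a classical result. Under Assumption A, the DFP method with exact line searches and any symmetric positive definite initial matrix either terminates or converges Q-superlinearly [9]. The BFGS method generates the same iterates [4].

**Corollary 3.3** *Let $n\ge2$, let Assumption A hold, and use line search (E).*

*(a) Every convergent, nonterminating run of Algorithm SLM with accurate solves has R-order at least $\tau_{\min\{t,n-1\}}$.*

*(b) Every nonterminating run of the BFGS method $H_{k+1}=U_k(H_k)$, with $H_0$ symmetric positive definite, has R-order at least $\tau_{n-1}$.*

**Proof.** (a) Theorem 2.1 gives Q-superlinear convergence and the bound $\tau_t$. Equation (2.6) gives (3.1) and $H_k\to I$, so Theorem 3.2 gives the bound $\tau_{n-1}$. Since $\tau_j$ decreases with $j$, the larger of the two bounds is $\tau_{\min\{t,n-1\}}$.

(b) If $\lambda I\preceq H\preceq\Lambda I$ with $\lambda\le1\le\Lambda$, then (2.1) shows that

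$$\lambda U_k(I)\preceq U_k(H)\preceq\Lambda U_k(I).$$

We have $U_k(I)=I+O(e_k)$ and $\sum e_k<\infty$, so $H_k$ and $H_k^{-1}$ are bounded. Unrolling (2.5) now gives (3.1), with the contribution of $H_0-I$ absorbed into $D_{k,0}$. Theorem 3.2 applies. $\square$

### 3.2 A Worst-Case Problem

To show that Corollary 3.3 is sharp, we prescribe the gradients and steps and then interpolate. The same general device is used to study the Q-order of full-memory methods in [5, 10, 15]. Our sequence is chosen so that, after the first few steps, the initial matrix and the older pairs have no effect on the search line.

**Theorem 3.4** *Let $n\ge2$, $t\ge1$ and $m=\min\{t,n-1\}+1$. There is $\varepsilon>0$ with the following property. Let $\{\theta_k\}$ be any positive sequence such that*

$$\theta_0\le\varepsilon,\qquad\theta_{k+1}\le\varepsilon\theta_k,\qquad\theta_{k+m}\le\theta_k\theta_{k+m-1}\qquad(k\ge0).$$

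*Then there are a function satisfying Assumption A and a starting point for which Algorithm SLM, with exact solves and line search (E), gives $\theta_k/2\le e_k\le2\theta_k$ for all $k$. If $m=n$, the BFGS method with $H_0=I$ and line search (E) generates the same iterates.*

**Proof.** We work in $\mathbb R^m$. If $n>m$, we add to the objective one half of the sum of squares of the remaining variables, and start those variables at zero. The implied constants in this proof depend only on $m$.

*The gradients.* Let $\eta_k=\theta_{k+1}/\theta_k$. For $\varepsilon\le1/2$ the hypotheses give

$$\sum_{l\ge0}\eta_l\le(m+1)\varepsilon,\qquad\sum_{l\ge k+m-1}\eta_l\le2\theta_k .$$

Let $b_0,b_1,\dots$ run cyclically through the $m$ coordinate vectors. For small $\varepsilon$, the contraction principle provides a sequence with $\|z_k\|\le2$ and

$$z_k=b_k+\sum_{j\ge0}\eta_{k+jm}\,z_{k+jm+1}.$$

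It satisfies

$$z_k=z_{k+m}+\eta_kz_{k+1},\qquad z_k=b_k+O(\varepsilon),\qquad z_l=b_l+O(\theta_k)\quad(l\ge k+m-1). \tag{3.7}$$

Moreover,

$$b_k^Tz_l=O(\theta_k)\qquad(k<l<k+m). \tag{3.8}$$

For $l=k+m-1$ this follows from the last relation in (3.7). For smaller $l$ it follows by downward induction from $z_l=z_{l+m}+\eta_lz_{l+1}$.

Set $g_k=\theta_kz_k$. By (3.7),

$$y_k=g_{k+1}-g_k=-\theta_kz_{k+m}.$$

*The iterates.* Define $d_k$ by the equations

$$d_k^Tz_l=0\quad(k<l<k+m),\qquad d_k^Tz_{k+m}=1 .$$

Their coefficient matrix is within $O(\varepsilon)$ of a permutation matrix. By (3.7) and (3.8), $b_k$ satisfies them up to $O(\theta_k)$. Hence $d_k=b_k+O(\theta_k)$.

Set $s_k=-\theta_kd_k$ and $w_k=-\sum_{l\ge k}s_l$. Then $s_k=y_k+O(\theta_k^2)$, and summation gives

$$w_k=g_k+O(\theta_k^2),\qquad\|w_k\|=\theta_k(1+O(\varepsilon)). \tag{3.9}$$

By construction,

$$s_i^Tg_k=0\quad\text{and}\quad y_i^Ts_k=0\qquad(0<k-i<m). \tag{3.10}$$

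*The function.* Let $B=\sum_{l=0}^{m-1}z_lz_l^T=I+O(\varepsilon)$. The vectors $z_0,\dots,z_{m-1}$ are orthonormal in the inner product defined by $B^{-1}$. Put $B_k=B$ for $k<m-1$ and $B_k=I$ otherwise.

Fix a smooth function $\chi$ that equals one near the origin and is supported in the ball of radius $1/4$. Define

$$J(w)=\tfrac12\|w\|^2+\sum_{k\ge0}\chi\Bigl(\frac{w-w_k}{\theta_k}\Bigr)\Bigl[(g_k-w_k)^T(w-w_k)+\tfrac12(w-w_k)^T(B_k-I)(w-w_k)\Bigr].$$

By (3.9), the terms of the sum have disjoint supports and second derivatives of size $O(\varepsilon)$. For $k\ge m-1$, the $j$th derivatives of term $k$ are $O(\theta_k^{3-j})$ for $0\le j\le3$. The finitely many other terms are smooth.

Thus $J$ is twice continuously differentiable, with a Lipschitz Hessian that equals $I+O(\varepsilon)$ everywhere. Its minimizer is $0$, and

$$\nabla J(w_k)=g_k,\qquad\nabla^2J(w_k)=B_k .$$

*The run.* For the moment take $H_0=B^{-1}$. Suppose that the method has generated $w_0,\dots,w_k$, and let $j=\min\{k,m-1\}$, so that $j\le t$. Then $H_k$ results from applying the last $j$ updates to a positive definite matrix $\tilde H$. The first relation in (3.10) gives

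$$H_kg_k=V_{k-1}^T\cdots V_{k-j}^T\,\tilde Hg_k .$$

The factor $V_i^T$ makes a vector orthogonal to $y_i$ by adding a multiple of $s_i$. By the second relation in (3.10), the later factors preserve this orthogonality. Hence $H_kg_k$ is orthogonal to $y_{k-j},\dots,y_{k-1}$, that is, to $z_{k+m-j},\dots,z_{k+m-1}$.

If $k\ge m-1$, these vectors are $z_{k+1},\dots,z_{k+m-1}$. If $k<m-1$, they are $z_m,\dots,z_{k+m-1}$, and $\tilde H=B^{-1}$. In this second case $B^{-1}g_k$ and $s_0,\dots,s_{k-1}$ are all orthogonal to $z_{k+1},\dots,z_{m-1}$, and therefore so is $H_kg_k$.

In either case the nonzero vector $H_kg_k$ is orthogonal to $z_{k+1},\dots,z_{k+m-1}$, and so is parallel to $s_k$. Since $g_{k+1}^Ts_k=0$, the exact line search returns $w_{k+1}$. The same argument applies to full BFGS.

Finally, pass to the variables $B^{1/2}w$. This turns $H_0$ into the identity and changes the errors by factors $1+O(\varepsilon)$. The rest of each method is invariant. $\square$

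The choice $\theta_k=\theta^{\tau^k}$, with $\tau=\tau_{m-1}$ and $\theta>0$ small, satisfies the hypotheses and has R-order exactly $\tau_{m-1}$. Both parts of Corollary 3.3 are therefore sharp.

## 4 Conclusions

For uniformly convex functions with a Lipschitz Hessian and $n\ge2$, Algorithm SLM with accurate solves has worst-case R-order $\tau_t$ under line search (W) and $\tau_{\min\{t,n-1\}}$ under line search (E). The examples that attain these orders use exact solves. Thus accuracy beyond (2.2), whose tolerance is set by the *oldest* stored gradient, cannot improve the worst-case order.

The results are asymptotic. They do not address a fixed small Hessian sample, where (2.2) generally fails and the correction pairs may supply curvature that the sample lacks.

The two examples also differ in strength. The unit-step example is smooth and applies to an open set of starting points in the plane. The exact-search example is built around one trajectory, and is only shown to have a Lipschitz Hessian. We have not determined whether $\tau_{\min\{t,n-1\}}$ is also the typical order for analytic objectives.
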